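# Sharp thresholds for entanglement classification by $k$ nearest neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum $k$ nearest neighbors algorithm of Basheer, Afham and Goyal labels a state by a vote among the $k$ train states of largest fidelity. Their simulations on two and three qubits suggest that this vote recognizes entanglement. Here we determine how many train states each of their three tasks needs as the dimension $N$ grows. Take $M$ unitarily invariant random train states per class, with $M/k\to\infty$. For odd $k$ and two growing subsystems, the error in telling product states from Haar random states vanishes exactly when $\ln(M/k)\ge(1-o(1))\sqrt N$, and we compute its limit below this threshold. Equal class sizes are essential here. When all entanglement classes of $n$ qubits compete, Haar random states are recognized as genuinely multipartite entangled above $\ln(M/k)=\sqrt{8N\ln n}$ and are missed below it. Finally, suppose that every product state and every maximally entangled state must be labelled correctly, using train states chosen freely from these two classes. For odd $k=o(N^{1/6})$, the smallest train set has size $\exp[(2+o(1))\sqrt N/(k+1)]$, whereas $O(N)$ states suffice for a suitable $k$ of order $N$. All three thresholds are doubly exponential in the number of qubits.

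## 1 Introduction

The $k$ nearest neighbors ($k$NN) rule needs only labelled examples and a measure of similarity. For quantum states a natural measure is the fidelity. Basheer, Afham and Goyal [1] gave a quantum algorithm, Q$k$NN, which finds the $k$ train states of largest fidelity among $M$ with $O(\sqrt{kM})$ oracle calls. They applied the rule to three entanglement classification tasks, with $10^5$ train states in each class. The accuracies were 99% for product versus entangled two-qubit states, 100% for product versus maximally entangled two-qubit states, and 89% for the five classes of three qubits.

The cost of Q$k$NN is expressed in terms of $M$, but the task dictates how large $M$ must be. In this article, we ask how large that is in dimension $N$. We obtain the following answers, each with its sharp constant.

| Task | Train set | Threshold |
|---|---|---|
| Product versus Haar random, both subsystems large | $M$ random states per class, odd $k=o(M)$ | $\ln(M/k)\sim\sqrt N$ |
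| Product versus maximally entangled, no errors | best set of $M$ states from the two classes, odd $k=o(N^{1/6})$ | $\ln M\sim 2\sqrt N/(k+1)$ |
| Recognizing genuine entanglement of $n$ qubits among all classes | $M$ random states per class, $k=o(M)$ | $\ln(M/k)\sim\sqrt{8N\ln n}$ |

The first and third results rest on one observation. The share of the vote that a class receives is governed by a likelihood ratio, which compares a noisy member of that class with a Haar random state. The number of train states sets the noise level. For two subsystems, the vote therefore undergoes the phase transition of spiked random matrices.

Previous work on the accuracy of $k$NN includes the classical theory in fixed dimension [2] and the limit of high dimension at fixed sample size [3]. Entanglement classifiers have been studied numerically [4] and through generalization bounds [5]. We know of no earlier result on the train set size that the fidelity rule needs for these tasks.

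Our methods have several precedents. The spiked transition is due to Baik, Ben Arous and Péché [6]. Log-normal limits of likelihood ratios below it were found by Onatski, Moreira and Hallin [7]. The variance in our Theorem 1 already appears in Onatski's result for complex spiked covariance matrices of proportional dimensions [8]. We need a different noise model and arbitrary aspect ratios, and we treat these by the known method of cycle statistics and second moments [9, 10, 11]. Smallest train sets have been studied for Boolean functions [12]. The work closest to our second result is that of DiCicco, Podolskii and Reichman [13]. For the inner product function on $n$ bits, they prove a lower bound $2^{\Omega(n/k)}$, and a polynomial upper bound for unrestricted $k$. Our sharp exponent comes from a different source, the complex plank theorem of Ball [14].

Section 2 gives the background. Sections 3, 4 and 5 treat the three tasks in turn. Section 6 discusses the cost of Q$k$NN and the role of equal class sizes, and Section 7 concludes. The lemmas are proved in the appendices.

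## 2 Background

### 2.1 The $k$NN rule and entanglement classes

States are unit vectors in $\mathbb C^N$, and $F(\psi,\phi)=|\langle\psi|\phi\rangle|^2$. The rule returns the most frequent label among the $k$ train states of largest fidelity with the test state. A tied vote is resolved uniformly at random. Fidelities are compared exactly.

With two classes we take $k=2m-1$ odd. The winner is then the class whose $m$th nearest train state is nearer.

The entanglement classes of $n$ qubits are indexed by the partitions $\pi$ of $\{1,\dots,n\}$, of which there are at most $n^n$. A random state of class $\pi$ is a tensor product of independent Haar random states on the blocks of $\pi$. The partition with one block is the class of *genuinely multipartite entangled* (GME) states. Likewise, a random product state in $\mathbb C^a\otimes\mathbb C^b$ has two independent Haar factors. The text of [1] does not specify sampling distributions, and we use these invariant ones throughout.

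We identify bipartite states with matrices. A product state is $uv^T$, and a maximally entangled state in $\mathbb C^d\otimes\mathbb C^d$ is $U/\sqrt d$ with $U$ unitary. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for a sequence tending to zero in probability.

### 2.2 Fidelity caps

Define the *depth* of $\phi$ relative to $\psi$ as $-(N-1)\ln(1-F(\psi,\phi))$. Nearer states have larger depth, and depth $x$ corresponds to fidelity
$$f(x)=1-e^{-x/(N-1)}.$$
If either state is Haar random and independent of the other, the depth is a standard exponential variable. For a distribution $\mu$ on states, put
$$L_x(\psi)=e^{x}\Pr_{\phi\sim\mu}\big[F(\psi,\phi)\ge f(x)\big].\tag{1}$$
This compares the $\mu$-mass of a cap around $\psi$ with its Haar mass. It is also the density, relative to Haar measure, of the state obtained by drawing $\phi\sim\mu$ and then a uniform point of the cap around $\phi$. In particular, $\mathbb E L_x(\psi)=1$ for Haar random $\psi$.

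The first lemma gives conditions under which this mean is carried by rare states. Both lemmas are proved in Appendix A.

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $2\le a\le b$, $N=ab$ and $C_\epsilon/N\le f_0<1$. Put*
$$\delta=\frac{f_0(a-1)}{2a},\qquad I=\frac{Nf_0^2(a-1)}{8+4af_0}.$$
*Let $E$ be the set of states whose reduced state on $\mathbb C^a$ has no eigenvalue above $1/a+\delta$. Then, for Haar random $\psi$,*
$$\Pr[\psi\notin E]\le e^{C_\epsilon a-(1-\epsilon)I},\qquad \mathbb E\big[L_x(\psi)\mathbf 1_E\big]\le e^{-(1-\epsilon)I}.$$
*The second bound holds for every distribution $\mu$ on states that are product across this cut, and every $x$ with $f(x)\ge f_0$.*

The second lemma shows that a product test state favors its own class.

**Lemma 2.** *(i) Let $a\ge2$ and $b\ge8$, and let $\mu$ be the law of a random product state in $\mathbb C^a\otimes\mathbb C^b$. Every product state $\psi$ satisfies $L_x(\psi)\ge e^{x/8-2}$.*

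*(ii) Let $\mu$ be the law of an $n$-qubit class $\pi$ with at least two blocks. Every state $\psi$ of this class satisfies $L_x(\psi)\ge\exp[x/4-C\sqrt N(1+x/N)]$, where $C$ is an absolute constant.*

## 3 Product versus entangled states

**Theorem 1.** *Let $a\le b$, $N=ab$ and $a\to\infty$. Train on $M$ random product states and $M$ Haar random states of $\mathbb C^a\otimes\mathbb C^b$, all independent. Let $k=2m-1$, and suppose that*
$$M/k\to\infty,\qquad \frac{\ln(M/k)}{\sqrt N}\to\theta\in[0,\infty].$$
*The error probability on any product test state tends to $0$. On a Haar random test state, it tends to $1/2$ if $\theta=0$, and to $0$ if $\theta\ge1$. For $0<\theta<1$, it tends to*
$$\Pr\Big[\sigma Z-\frac{\sigma^2}2>\ln\frac{\Gamma'}{\Gamma}\Big]\ \text{ if $k$ is fixed},\qquad \Pr\Big[Z>\frac\sigma2\Big]\ \text{ if }k\to\infty .$$
*Here $\sigma^2=-\ln(1-\theta^2)-\theta^2$, $Z$ is standard normal, $\Gamma,\Gamma'$ are Gamma variables of shape $m$, and the three are independent.*

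By passing to subsequences, the error vanishes exactly when $\liminf\ln(M/k)/\sqrt N\ge1$. For large $k$, its limits on Haar test states at $\theta=0.5$, $0.9$ and $0.99$ are about $0.46$, $0.32$ and $0.20$.

### 3.1 A summary of the proof

We first express the error exactly through the ratio (1), evaluated at a depth close to $\ln(M/k)$. We then replace the test state by a Gaussian matrix. The ratio turns out to be asymptotically a function of the traces of powers of that matrix, which have Gaussian limits. Throughout, $\mu$ is the law of a random product state, and
$$t=\ln(M/k),\qquad D=\sqrt N.$$

### 3.2 On the Gaussian likelihood ratio

Let $G$ be an $a\times b$ matrix of independent standard complex Gaussians. With $\|G\|$ the Hilbert–Schmidt norm, $\psi=G/\|G\|$ is Haar random. Define
$$\Lambda_s=e^s\Pr_{\phi\sim\mu}\big[|\langle\phi,G\rangle|^2\ge s\big],\qquad \Lambda^0_s=e^s\big(1-s/\|G\|^2\big)_+^{N-1}.$$
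The second expression is the first with Haar random $\phi$. Hence
$$L_x(\psi)=\Lambda_s/\Lambda^0_s\quad\text{at}\quad s=f(x)\|G\|^2.\tag{2}$$

Let $P_\ell$ be the Laguerre polynomials. Put $c_0=1$, $c_\ell=P_\ell-P_{\ell-1}$ and $H_\ell=\mathbb E_{\phi\sim\mu}P_\ell(|\langle\phi,G\rangle|^2)$. Define $H^0_\ell$ in the same way with Haar random $\phi$.

**Lemma 3** (Appendix B). *Let $s_0\to\infty$, with $\vartheta=s_0/D$ bounded by a constant less than $1$. Then*
$$\mathbb E\Lambda_{s_0}^2\le\frac1{1-\vartheta^2}+o(1),\qquad \mathbb E\sup_{0\le s\le s_0}\Big|\Lambda_s-\sum_{\ell\le2}c_\ell(s)H_\ell\Big|=O(\vartheta^3).$$
*The second estimate also holds for $\Lambda^0_s$ and $H_\ell^0$.*

For a polynomial $Q$ in the entries of $G$ and $\bar G$, its Wick ordering is ${:}Q{:}=e^{-\Delta}Q$, where $\Delta=\sum_{ij}\partial^2/\partial G_{ij}\partial\bar G_{ij}$. The cycle statistics are
$$\kappa_r(G)=D^{-r}\,{:}\mathrm{Tr}\big[(GG^\dagger)^r\big]{:},\qquad r\ge1.$$
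For example, $\kappa_1=(\|G\|^2-N)/D$.

**Lemma 4** (Appendix C). *As $a\to\infty$, the $\kappa_r(G)$ converge jointly in law to independent normal variables $\xi_r$ of mean $0$ and variance $r$. For a product state $\phi$,*
$$\kappa_r(G+w\sqrt D\,\phi)-\kappa_r(G)-|w|^{2r}$$
*is a polynomial in $w,\bar w$ of degree at most $2r$. Its coefficients tend to $0$ in $L^2$, uniformly in $\phi$.*

### 3.3 Proof of Theorem 1

**Step 1: the vote.** Let $T$ be the depth of the $m$th nearest Haar train state. It is independent of $\psi$, and $e^{-T}$ is the $m$th smallest of $M$ uniform variables. Thus $T=t+O_P(1)$.

Given $\psi$ and $T$, the number of product train states deeper than $T$ is binomial with parameters $M$ and $p=e^{-T}L_T(\psi)$. It is at least $m$ with probability $\Pr[e^{-T'}\le p]$, where $T'$ is an independent copy of $T$. Therefore
$$\Pr[\text{the label is ``product''}]=\Pr\big[\ln L_T(\psi)\ge T-T'\big].\tag{3}$$
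The difference $T-T'$ is symmetric and tight. It converges in law to $\ln(\Gamma'/\Gamma)$ for fixed $k$, and to $0$ if $k\to\infty$.

**Step 2: product test states, and $\theta=\infty$.** For product $\psi$, Lemma 2(i) gives $L_T\to\infty$ in probability, so (3) tends to $1$.

From now on $\psi$ is Haar random. If $\theta=\infty$, apply Lemma 1 with $\epsilon=1/2$ and $f_0=K/D$. Since $a\le D$, we have $I\ge K^2(a-1)/(8+4K)$. For a sufficiently large constant $K$, both bounds in the lemma tend to $0$. Also, $f(T)\ge f_0$ with probability tending to $1$. Hence $L_T=o_P(1)$, and (3) tends to $0$.

**Step 3: the tilted law.** Let $0<\theta<\infty$, and let $s$ be deterministic with $s/D\to\theta$. The law with density $\Lambda_s$ is obtained by drawing $\phi\sim\mu$ and conditioning $G$ on $|\langle\phi,G\rangle|^2\ge s$. It is thus the law of
$$G+(z-\langle\phi,G\rangle)\phi,$$
where $z$ is independent, has uniform phase, and $|z|^2-s$ is standard exponential. This matrix equals $G+w\sqrt D\phi$ with $|w|^2=\theta+o_P(1)$. By Lemma 4, under the tilted law the $\kappa_r$ converge to independent normal variables of mean $\theta^r$ and variance $r$.

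**Step 4: the limit of $\Lambda_s$.** Since $\mathbb E\Lambda_s=1$, the sequence $(\Lambda_s,\kappa_1,\kappa_2,\dots)$ is tight. Let $(\Lambda_\infty,\xi_1,\xi_2,\dots)$ be a subsequential limit in law, and put
$$Q_R=\exp\sum_{r\le R}\Big(\frac{\theta^r\xi_r}{r}-\frac{\theta^{2r}}{2r}\Big).$$
Step 3 and Fatou's lemma give $\mathbb E[\Lambda_\infty g]\le\mathbb E[Q_Rg]$ for every bounded continuous function $g\ge0$ of $\xi_1,\dots,\xi_R$. Hence
$$\mathbb E[\Lambda_\infty\mid\xi_1,\dots,\xi_R]\le Q_R.\tag{4}$$

If $\theta\ge1$, then $\sum_r\theta^{2r}/r$ diverges, so $Q_R\to0$ in probability. The left side of (4) is uniformly integrable, and it follows that $\Lambda_\infty=0$.

If $\theta<1$, then $\Lambda_s$ is bounded in $L^2$ by Lemma 3, so (4) is an equality. Letting $R\to\infty$ gives $\mathbb E[\Lambda_\infty\mid\xi]=Q_\infty$. But
$$\mathbb EQ_\infty^2=\exp\sum_{r\ge1}\frac{\theta^{2r}}r=\frac1{1-\theta^2}\ge\mathbb E\Lambda_\infty^2 .$$
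This forces $\Lambda_\infty=Q_\infty$.

**Step 5: the random depth.** For finite $\theta$, the level in (2) is $S=f(T)\|G\|^2=t+O_P(1)$.

Let $0<\theta<\infty$. The limit in Step 4 is the same function of $\xi$ for every admissible sequence $s$. Thus $\Lambda_{t+u}-\Lambda_t=o_P(1)$ for each fixed $u$. Since $e^{-s}\Lambda_s$ is nonincreasing,
$$e^{-h}\Lambda_{s+h}\le\Lambda_S\le e^h\Lambda_s\qquad\text{when } s\le S\le s+h.$$
Using finite grids of arbitrarily small mesh $h$ gives $\Lambda_S-\Lambda_t=o_P(1)$.

Expanding the logarithm, with $\|G\|^2=N+D\kappa_1$, gives
$$\ln\Lambda_S^0=\theta\kappa_1-\theta^2/2+o_P(1).$$
Consequently $L_T=\Lambda_te^{-\theta\kappa_1+\theta^2/2}+o_P(1)$, and the main term is independent of $(T,T')$. For $\theta\ge1$ it tends to $0$. For $\theta<1$ the factor with $r=1$ cancels from $Q_\infty$. What remains has the law of $e^{\sigma Z-\sigma^2/2}$, with $\sigma^2=\sum_{r\ge2}\theta^{2r}/r$. Equation (3) now gives the stated limits.

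**Step 6: the case $\theta=0$.** Here $L_T\to1$, but a vote with large $k$ can detect small deviations from $1$. We therefore need the next term.

We have $H_0=H_0^0=1$ and $H_1=H_1^0=1-\|G\|^2/N$. Also, $P_2(|z|^2)=\frac12{:}|z|^4{:}$ for a standard complex Gaussian $z$. The fourth moments of Haar vectors give
$$H_2=\frac{{:}\|G\|^4{:}+N\kappa_2}{N(a+1)(b+1)},\qquad H_2^0=\frac{{:}\|G\|^4{:}}{N(N+1)}.$$
The $L^2$ norm of ${:}\|G\|^4{:}$ is $\sqrt{2N(N+1)}$, so $N(H_2-H_2^0)=\kappa_2+o_P(1)$.

Apply Lemma 3 with $s_0=2t$. Since $c_2(s)=(s^2-2s)/2$ and $\Lambda^0_S=1+o_P(1)$, we obtain
$$\ln L_T=\frac{t^2}{2N}\big(\kappa_2+o_P(1)\big).$$
The variable $2N(T-T')/t^2$ is symmetric and independent of $\kappa_2$. The distribution function of $\kappa_2$ converges uniformly to that of a centered normal variable. Thus (3) tends to $1/2$. $\square$

## 4 Product versus maximally entangled states

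For this task, the accuracy reported in [1] is 100%. We ask what it takes to guarantee that accuracy when the train states can be chosen at will.

Let $N=d^2$. A correctly labelled set of product states and maximally entangled states of $\mathbb C^d\otimes\mathbb C^d$ is *perfect for $k$* if the rule labels every state of both classes correctly, however equal fidelities are ordered. Let $M^*(d,k)$ be the smallest size of such a set.

**Theorem 2.** *As $d\to\infty$, for odd $k=o(d^{1/3})$,*
$$\ln M^*(d,k)=(2+o(1))\frac d{k+1}.$$
*On the other hand, there is an odd $k=\Theta(d^2)$ for which $M^*(d,k)=O(d^2)$.*

We use Ball's complex plank theorem [14]. It states that for any unit vectors $A_1,\dots,A_m$ in a complex Hilbert space, there is a unit vector $K$ with $|\langle A_i,K\rangle|^2\ge1/m$ for all $i$. We also need two tail bounds.

**Lemma 5** (Appendix D). *Let $U$ be a Haar random $d\times d$ unitary.*

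*(i) For every contraction $V$ and $y\ge1$, $\Pr[|\mathrm{Tr}\,V^\dagger U|^2\ge y]\le ye^{1-y}$.*

*(ii) For $0<\epsilon<1/4$ there is $y_0(\epsilon)$ such that $\Pr[|\mathrm{Tr}\,U|^2\ge y]\ge\frac14e^{-(1+2\epsilon)y}$ whenever $y_0(\epsilon)\le y\le2d$.*

### 4.1 The lower bound

A perfect set contains at least $m$ product states $A_1,\dots,A_m$. After local unitaries, these rank-one matrices all lie in the upper left $m\times m$ block. The plank theorem gives an $m\times m$ matrix $K$ of Hilbert–Schmidt norm $1$ with $|\mathrm{Tr}A_i^\dagger K|^2\ge1/m$ for all $i$. Since $K$ is a contraction, the matrix
$$\hat K=\begin{pmatrix}K&(1-KK^\dagger)^{1/2}\\(1-K^\dagger K)^{1/2}&-K^\dagger\end{pmatrix}$$
is unitary.

Consider the maximally entangled test state $(\hat K\oplus U)/\sqrt d$, with $U$ Haar random of size $d-2m$. Its fidelity with every $A_i$ is at least $1/(md)$. To label it correctly, some entangled train state $V/\sqrt d$ must reach this fidelity too.

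Write $V_1,V_2$ for the diagonal blocks of $V$, of sizes $2m$ and $d-2m$. Both are contractions, and $|\mathrm{Tr}V_1^\dagger\hat K|\le2m$. Reaching fidelity $1/(md)$ therefore requires
$$|\mathrm{Tr}V_2^\dagger U|^2\ge y:=\big(\sqrt{d/m}-2m\big)^2=(1-o(1))\,d/m .$$
For every $U$, this must hold for some train state. Lemma 5(i) and a union bound give $M^*\ge e^{y-1}/y$. Since $m=(k+1)/2$, this is the required lower bound.

### 4.2 Constructing a perfect train set

The construction crowds the first factors of the product train states around one vector. A maximally entangled state then cannot be close to many of them at once. Fix $0<\epsilon<1/10$.

We use the following consequence of the Chernoff bound. Suppose that each of $e^{O(d^2\ln d)}$ sets has probability at least $p$. Then, with probability tending to $1$, a sample of $\lceil d^3/p\rceil$ independent points has at least $m$ points in every set.

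**Step 1: the entangled train states.** The unitary group has a $1/d$-net in operator norm of size $e^{O(d^2\ln d)}$. Moving $U$ to a net point changes $\mathrm{Tr}V^\dagger U$ by at most $1$. Apply Lemma 5(ii) with $y=(1+3\epsilon)^2d/m$. We obtain $e^{(1+O(\epsilon))d/m}$ maximally entangled train states, such that every maximally entangled test state has at least $m$ of them at fidelity greater than
$$f_1=(1+2\epsilon)^2/(md).$$

**Step 2: the product train states.** Put $\eta=\epsilon^2/m$ and $h=2/\sqrt{\eta d}=o(1)$. Draw independent states $u_i\otimes v_i$ with
$$u_i=\sqrt{1-\eta}\,e_1+\sqrt\eta\,g_i,$$
where $g_i$ is Haar random in $e_1^\perp$ and $v_i$ is independent and Haar random in $\mathbb C^d$.

Fix a product test state $\alpha\otimes\beta$, and let $\alpha'$ be the projection of $\alpha$ onto $e_1^\perp$. With probability at least $\frac12(1-h)^{2d}\ge\frac12e^{-4hd}$, the following all hold:

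- $|\langle\alpha'|g_i\rangle|^2\ge h\|\alpha'\|^2$;
- the two terms of $\langle\alpha|u_i\rangle$ have relative phase at most $\pi/2$;
- $|\langle\beta|v_i\rangle|^2\ge h$.

The first two conditions give $|\langle\alpha|u_i\rangle|^2\ge\eta h$, so the fidelity is at least $\eta h^2=4/d$.

Take $M_1=\lceil2d^3e^{4hd}\rceil$ samples, and use a $1/d$-net of the product states. With probability tending to $1$, every product test state has $m$ product train states at fidelity greater than $1/d$. Its fidelity with any maximally entangled state is at most $1/d$, so it is labelled correctly. Since $m=o(d^{1/3})$, we have $\ln M_1=O(\sqrt{md}/\epsilon)=o(d/m)$.

**Step 3: the entangled test states.** A $d\times m$ matrix with independent Haar unit columns has operator norm above $1+\epsilon$ with probability $e^{-\Omega(\epsilon^2d)}$. This follows from the standard concentration bounds for the norm of a Gaussian matrix and for the lengths of its columns [15]. Since $M_1^m=e^{o(d)}$, with probability tending to $1$ every $m$ of the $v_i$ form a matrix of norm at most $1+\epsilon$.

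For any unitary $U$, every group of $m$ indices then contains an $i$ with $|e_1^\dagger U\bar v_i|\le(1+\epsilon)/\sqrt m$. For this index,
$$|u_i^\dagger U\bar v_i|\le\frac{1+\epsilon}{\sqrt m}+\sqrt\eta=\frac{1+2\epsilon}{\sqrt m}.$$
So fewer than $m$ product train states have fidelity greater than $f_1$ with $U/\sqrt d$. By Step 1, this state is labelled correctly.

The set is perfect and has size $e^{(1+O(\epsilon))d/m}$. As $\epsilon$ is arbitrary, the first part of the theorem follows.

### 4.3 Voting with many neighbors

Take $M_1=Cd^2$ random product states and $2M_1$ states $V/\sqrt d$ with $V$ Haar random. Put $q=e^{-8}$ and $m=\lceil qM_1/2\rceil$.

The law of the fidelity between a test state and a random train state depends only on their two classes. If at least one is maximally entangled, $NF$ converges in law to a standard exponential variable. Indeed, it is either $d$ times a $\mathrm{Beta}(1,d-1)$ variable, or $|\mathrm{Tr}V|^2$, whose moments are given in Appendix D. If both are product states, $NF$ converges to a product of two independent standard exponentials.

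For a product test state, the expected numbers of product and entangled train states with $NF\ge16$ are therefore, respectively,
$$\text{at least }(q-o(1))M_1\qquad\text{and}\qquad(2q^2+o(1))M_1 .$$
For a maximally entangled test state, the expected numbers with $NF\ge\ln(3/q)$ are, respectively,
$$(q/3+o(1))M_1\qquad\text{and}\qquad(2q/3+o(1))M_1 .$$
In both cases the correct class exceeds $m$ and the other falls short of it, by a constant fraction of $M_1$.

Membership in a cap of fixed size is a quadratic inequality in the $2N$ real coordinates of its center. These caps thus have VC dimension $O(N)$ [16]. By the uniform law of large numbers [15], the largest deviation of any of the counts from its mean has expectation $O(\sqrt{NM_1})$. For a large enough constant $C$, some choice of the train set is perfect. $\square$

## 5 Multipartite entanglement classes

When all classes compete, the GME class must beat the $n$ classes in which a single qubit splits off. These turn out to be its strongest competitors.

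**Theorem 3.** *Let $N=2^n$, $n\to\infty$ and $t^*=\sqrt{8N\ln n}$. Train on $M$ independent random states of every class $\pi$, with $M/k\to\infty$. Fix $\eta\in(0,1)$.*

*(a) If $\ln(M/k)\le(1-\eta)t^*$, a Haar random test state is labelled GME with probability tending to $0$.*

*(b) If $\ln(M/k)\ge(1+\eta)t^*$, this probability tends to $1$. Moreover, a test state of any other class is labelled GME with probability tending to $0$, uniformly over such states.*

We again write $t=\ln(M/k)$, and denote the ratio (1) for class $\pi$ by $L_x^\pi$.

### 5.1 Below the threshold

**Step 1: the size of the neighborhood.** Let $T$ be the depth of the $(k+1)$th nearest train state. The number of GME train states deeper than $t/2$ is binomial with mean $ke^{t/2}$. Since $\psi$ is Haar random, the expected number of all train states deeper than $(1-\eta/2)t^*$ is at most $n^nke^{-\eta t^*/2}=o(k)$. So, with probability tending to $1$,
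$$t/2\le T\le(1-\eta/2)t^*.\tag{5}$$

**Step 2: polarized qubits.** Let $r_i$ be the length of the Bloch vector of qubit $i$ of $\psi$. Call the qubit *polarized* if
$$(1-\eta/4)\sqrt{2\ln n/N}\le r_i\le N^{-1/4}.$$
We show that the number $J$ of polarized qubits tends to infinity in probability. Since $\mathbb Er_i^2=3/(N+1)$, the upper inequality holds for all $i$ with probability tending to $1$.

For the lower inequality, write $\psi=G/\|G\|$ with $G$ Gaussian. Then
$$r_i\ge\frac{\sqrt N\,Y_i}{\|G\|^2},\qquad Y_i=\frac1{\sqrt N}\sum_{z\in\{0,1\}^n}(-1)^{z_i}\big(|G_z|^2-1\big).$$
Each pair $(Y_i,Y_j)$ with $i\ne j$ has identity covariance. By the multivariate Berry–Esseen theorem [17], its quadrant probabilities are within $O(N^{-1/2})$ of the Gaussian ones. The number of $i$ with $Y_i\ge(1-\eta/8)\sqrt{2\ln n}$ thus has mean $n^{1-(1-\eta/8)^2+o(1)}\to\infty$, and variance at most its mean plus $o(1)$. Chebyshev's inequality and $\|G\|^2/N\to1$ prove the claim.

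**Step 3: a polarized qubit favors the wrong class.** Let qubit $i$ be polarized, and let $\pi_i$ be the partition into $\{i\}$ and its complement. We show that, for large $n$, $L^{\pi_i}_x(\psi)\ge1$ for all $x$ in the range (5).

Put $r=r_i$, $f=f(x)$ and $s=Nf=(1+o(1))x$. The fidelity with a random state of class $\pi_i$ is $(1+y)/2$ times an independent $\mathrm{Beta}(1,N/2-1)$ variable, where $y$ is uniform on $[-r,r]$. Hence $L_x^{\pi_i}=\mathbb E_ye^{h(y)}$, with
$$h(y)=\Big(\frac N2-1\Big)\ln\Big(1-\frac{2f}{1+y}\Big)-(N-1)\ln(1-f).$$
Uniformly in the range considered, $h'(0)=(1+o(1))s$, $|h''|=O(s)$, and
$$h(0)\ge\Big(\frac N2-1\Big)\ln\Big(1-\frac{f^2}{(1-f)^2}\Big)=-(1+o(1))\frac{s^2}{2N}.$$
With $z=rh'(0)$, this gives
$$\ln L_x^{\pi_i}\ge\ln\frac{\sinh z}{z}-R,\qquad R=(1+o(1))\frac{s^2}{2N}+O(sr^2).$$

Since $Nr^2\to\infty$ and $s\to\infty$, we have $R=o(z^2)$. We also have
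$$\frac Rz\le\frac{1-\eta/2}{1-\eta/4}+o(1)\le1-\frac\eta4+o(1).$$
The function $\ln(\sinh z/z)$ is at least $(1-\eta/8)z$ beyond some $z_0(\eta)$, and at least $c(\eta)z^2$ up to $z_0(\eta)$, with $c(\eta)>0$. In both ranges it exceeds $R$.

**Step 4: the vote.** Condition on $\psi$, on a value of $T$ satisfying (5), and on which train state is the $(k+1)$th nearest. The vote counts $(k_\pi)$, which sum to $k$, then have probability proportional to
$$\prod_\pi\binom{M_\pi}{k_\pi}\Big(\frac{p_\pi}{1-p_\pi}\Big)^{k_\pi},\qquad p_\pi=e^{-T}L_T^\pi(\psi).$$
Here $M_\pi=M$, except for one class which has $M_\pi=M-1$.

For at least $J-1$ polarized qubits, $M_{\pi_i}=M$ and $p_{\pi_i}\ge p_{\rm GME}$. For such an $i$, take a count vector with $k_{\rm GME}\ge k_{\pi_i}$. Exchanging these two entries does not decrease its probability. So $\pi_i$ is at least as likely to win as GME. The conditional probability that GME wins is therefore at most $1/J$, which proves (a).

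### 5.2 Above the threshold

**Step 1: all cuts at once.** Apply Lemma 1 with $f_0=(1+\eta/2)t^*/N$ to every cut. Let $j$ be the number of qubits on the smaller side, and let $a=2^j$. The exponent is
$$I_j=\frac{(1+\eta/2)^2(a-1)\ln n}{1+af_0/2}.$$
We have $af_0=o(1)$ for $j<n/3$, and $af_0=O(\sqrt{\ln n})$ for all $j\le n/2$. For a small fixed $\epsilon$ and large $n$, it follows that
$$(1-\epsilon)I_j-C_\epsilon a\ge\begin{cases}(1+\eta)j\ln n,&j<n/3,\\2^{n/3},&j\ge n/3.\end{cases}$$

To each non-GME class $\pi$, assign a most balanced cut that splits none of its blocks. If this cut has $j<n/3$, its larger side is a single block. Otherwise, moving the smallest block of that side would improve the balance. Thus at most $\binom nj j!\le n^j$ classes are assigned a given $j<n/3$. There are also at most $n^j$ cuts of size $j$.

Let $E$ be the intersection of the sets of Lemma 1 over all cuts. For Haar random $\psi$ and $f(x)\ge f_0$, both $\Pr[\psi\notin E]$ and $\sum_{\pi\ne\rm GME}\mathbb E[L_x^\pi\mathbf 1_E]$ are at most
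$$\sum_{j\ge1}n^{-\eta j}+n^ne^{-2^{n/3}}=o(1).\tag{6}$$

**Step 2: Haar test states.** Now let $T$ be the depth of the $k$th nearest GME train state. It is independent of $\psi$ and of the other classes. It satisfies $\mathbb E[Me^{-T}]\le k$, and $f(T)\ge f_0$ with probability tending to $1$.

On the event that $\psi\in E$ and $f(T)\ge f_0$, the expected number of non-GME train states deeper than $T$ is $o(k)$ by (6). So, with probability tending to $1$, there are fewer than $k/2$ of them. All $k$ nearest neighbors have depth at least $T$, and GME has a strict majority.

**Step 3: other test states.** Let $\psi$ belong to a non-GME class. By Lemma 2(ii), the number of train states of its own class deeper than $1.1t$ is binomial with mean at least $ke^{(0.175-o(1))t}$. With probability tending to $1$, all $k$ nearest neighbors are therefore deeper than $1.1t$.

The expected number of GME train states this deep is $ke^{-0.1t}$, and a winning class needs at least $k/n^n$ votes. By Markov's inequality, GME has that many with probability at most $n^ne^{-0.1t}\to0$. This proves (b). $\square$

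## 6 Complexity analysis

For $n$ qubits, $\sqrt N=2^{n/2}$, so the three thresholds are doubly exponential in $n$. The square root in the query bound $O(\sqrt{kM})$ of Q$k$NN only halves the exponent. The difficulty belongs to the voting rule: the product test [18] separates the classes of Sections 3 and 4 with a constant number of copies.

Theorem 1 uses classes of equal size, as the simulations of [1] do. This assumption matters greatly.

**Proposition 4.** *Let $a\ge2$, $b\ge8$ and $k=1$. Train on $M_1$ random product states and $M_0$ Haar random states. The error probability is at most $M_1/M_0$ on a Haar random test state, and at most $11M_0M_1^{-8/7}$ on any product test state.*

*Proof.* Let $T$ be the depth of the nearest Haar train state. The first error is at most $\mathbb E[M_1e^{-T}L_T]=M_1/(M_0+1)$. The density of $e^{-T}$ is at most $M_0$. By Lemma 2(i), the second error is at most
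$$M_0\int_0^\infty\exp\big(-e^{-2}M_1u^{7/8}\big)\,du=\Gamma(15/7)\,e^{16/7}M_0M_1^{-8/7}\le11M_0M_1^{-8/7}.\qquad\square$$

With $M_0=\lceil M_1^{15/14}\rceil$, both errors are $O(M_1^{-1/14})$, uniformly in the dimension. Discarding most of the product train states thus reduces the train set needed for a small average error from doubly exponential size to constant size. The lower bound of Theorem 2 already allows arbitrary class sizes, so it cannot be avoided in this way.

## 7 Conclusion

We have found the train set sizes at which the fidelity $k$NN rule starts to succeed on the three entanglement tasks of [1]. With balanced random data, the bipartite threshold is a spiked random matrix transition, and the multipartite threshold is set by the most polarized qubits. For perfect classification with small $k$, the complex plank theorem gives the exact exponent. All three results are asymptotic, and they make no claim about the accuracies reported for two and three qubits.

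Two questions remain open. The first is the behavior of $M^*(d,k)$ between $k\approx d^{1/3}$ and $k\approx d^2$. The second is whether, above the threshold of Theorem 3, the rule also distinguishes all the non-GME classes from one another.

## Appendix A: Estimates for fidelity caps

**Proof of Lemma 1.** Let $X\sim\mathrm{Beta}(\alpha,\beta)$ have mean $p$. Its tail beyond $x$, on the side away from $p$, is at most
$$\exp\Big[-(\alpha+\beta)\int_p^x\frac{y-p}{y(1-y)}\,dy\Big].$$
This is the Chernoff bound for $(1-x)\Gamma_\alpha-x\Gamma_\beta$, with independent Gamma variables [19]. Since $y(1-y)\le p(1-p)+|y-p|$, it implies
$$\Pr[\pm(X-p)\ge\lambda]\le\exp\Big[-\frac{(\alpha+\beta)\lambda^2}{2(p(1-p)+\lambda)}\Big].\tag{7}$$

Let $\rho$ be the reduced state of a Haar random $\psi$. For a fixed unit vector $u$, we have $\langle u|\rho|u\rangle\sim\mathrm{Beta}(b,N-b)$, with mean $1/a$. The exponent in (7) equals $I$ at $\lambda=\delta$, and is at least $(1-\epsilon)I$ at $\lambda=(1-\epsilon/2)\delta$.

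Fix an $\epsilon/4$-net of the unit sphere of $\mathbb C^a$, of size at most $(1+8/\epsilon)^{2a}$. If $\psi\notin E$, some net point satisfies $|\langle u|\rho|u\rangle-1/a|\ge(1-\epsilon/2)\delta$. A union bound gives the first estimate.

For the second, $\mathbb E[L_x\mathbf 1_E]$ is the probability that $\psi\in E$ when $\psi$ is uniform in the cap around a random $\phi=u\otimes v$. In that case
$$\langle u|\rho|u\rangle=F+(1-F)X\ge f_0+(1-f_0)X,\qquad X\sim\mathrm{Beta}(b-1,N-b).$$
So $\psi\in E$ forces $X\le1/a-\delta$. The mean of $X$ is $1/a-2\delta/(f_0(N-1))$, which is less than $1/a\le1/2$. The exponent in (7) is therefore at least
$$\Big(1-\frac1N\Big)\Big(1-\frac2{f_0(N-1)}\Big)^2I\ge(1-\epsilon)I,$$
once $Nf_0\ge C_\epsilon$. $\square$

**Proof of Lemma 2.** Put $v=x/(N-1)$. For $\gamma>1$ and $y=1-e^{-\gamma v}$, concavity of $1-e^{-z}$ gives
$$1-\frac{f(x)}y=e^{-v}\,\frac{1-e^{-(\gamma-1)v}}{1-e^{-\gamma v}}\ge e^{-v}\Big(1-\frac1\gamma\Big).\tag{8}$$
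The fidelity is a product of independent factors, one for each block. The factor $X$ of a block of dimension $q$ satisfies $\Pr[1-X\le z]=z^{q-1}$.

(i) Take $\gamma=3a/4$. The factor of dimension $b$ is at least $y$ with probability at least $e^{-3x/4}$. By (8), the other factor is at least $f(x)/y$ with probability at least
$$e^{-(a-1)v}\Big(1-\frac4{3a}\Big)^{a-1}\ge e^{-x/b-2}.$$
Multiplying and using $b\ge8$ proves (i).

(ii) Take $\gamma=3/2$. The largest block has dimension at most $N/2$, so its factor is at least $y$ with probability at least $e^{-3x/4}$. By (8), it suffices that the quantities $1-X$ for the other blocks sum to at most $e^{-v}/3$.

The second largest block has dimension at most $\sqrt N$, and we allow it $e^{-v}/6$. Each remaining block has dimension at most $N^{1/3}$, and we allow it $e^{-v}/(6n)$. All these bounds hold with probability at least
$$\exp\big[-\sqrt N(v+\ln6)-nN^{1/3}(v+\ln 6n)\big]\ge e^{-C\sqrt N(1+x/N)}.\qquad\square$$

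## Appendix B: The Laguerre expansion

We prove Lemma 3, using the following classical facts [20].

- The $P_\ell$ are orthonormal for the standard exponential law, and $e^s\mathbf 1_{[s,\infty)}=\sum_\ell c_\ell(s)P_\ell$.
- The polynomial $c_\ell$ has degree $\ell$, leading coefficient $(-1)^\ell/\ell!$, and all its zeros in $[0,4\ell]$.
- $|P_\ell(s)|\le e^{s/2}$ for $s\ge0$.

For jointly Gaussian standard complex variables $z,z'$, Wick's formula gives
$$\mathbb E\big[P_\ell(|z|^2)P_j(|z'|^2)\big]=\delta_{\ell j}\,|\mathbb Ez\bar z'|^{2\ell}.$$
Hence $\Lambda_s=\sum_\ell c_\ell(s)H_\ell$ in $L^2$, and the $H_\ell$ are orthogonal. Writing $(a)_\ell$ for the rising factorial,
$$\mathbb EH_\ell^2=\mathbb E_{\phi,\phi'\sim\mu}F(\phi,\phi')^\ell=\frac{\ell!^2}{(a)_\ell(b)_\ell}\le\omega_\ell^2,\qquad\omega_\ell:=\frac{\ell!}{(D)_\ell}.$$
Since $H_\ell^0=\mathbb E[H_\ell\mid\|G\|]$, it satisfies the same upper bound.

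Put $\beta_\ell=\omega_\ell\sup_{0\le s\le s_0}|c_\ell(s)|$ and $j=\lfloor s_0/4\rfloor+1$. For $\ell<j$, all zeros of $c_\ell$ lie in $[0,s_0]$. Hence $|c_\ell|\le s_0^\ell/\ell!$ on this interval, and $\beta_\ell\le\vartheta^\ell$.

For the remaining terms, telescoping gives $\sum_{\ell\ge j}\omega_\ell=\omega_j(D+j-1)/(D-2)$. Stirling's formula gives $\omega_j\le j!/D^j=O(\sqrt j)\,(\vartheta/4e)^j$. Since $|c_\ell|\le2e^{2j}$ on $[0,s_0]$,
$$\sum_{\ell\ge j}\beta_\ell=O\big(\sqrt j\,(e/4)^j\vartheta^j\big)=O(\vartheta^j).$$

The first estimate follows from $\mathbb E\Lambda_{s_0}^2\le\sum_\ell\beta_\ell^2$. Since $\sum_\ell\beta_\ell<\infty$, the series converges uniformly on $[0,s_0]$ almost surely. Its sum equals $\Lambda_s$ on the whole interval, because both are continuous in $s$. The second estimate follows from $\sum_{\ell\ge3}\beta_\ell=O(\vartheta^3)$. The same argument applies to $\Lambda_s^0$. $\square$

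## Appendix C: Cycle statistics

We prove Lemma 4. Wick ordering commutes with translations. Thus $\kappa_r(G+w\sqrt D\phi)$ is a sum of Wick-ordered *words*, multiplied by powers of $w$ and $\bar w$. A word is the trace of $2r$ letters, each equal to $G/\sqrt D$ or $\phi$, with every second letter replaced by its adjoint. The word with only $G$ letters is $\kappa_r(G)$. The word with only $\phi$ letters contributes $|w|^{2r}$.

By Wick's formula [21], the expectation of a product of such words is a sum over pairings of $G$ letters with $G^\dagger$ letters, with no pair inside one word. Consider a pairing with $p$ pairs.

Each letter shares its row index with one cyclic neighbor and its column index with the other. The pairing identifies row indices along closed loops and along paths that end at $\phi$ letters. A loop contributes a factor $a$. A path contributes at most $1$ in modulus, because $\phi=uv^T$ with unit vectors $u,v$.

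Each loop uses at least two pairs, since no pair lies inside a word. Hence there are at most $p/2$ row loops, and likewise at most $p/2$ column loops. The pairing contributes at most $a^{p/2}b^{p/2}/D^p=1$. If either loop count is below $p/2$, it contributes $O(a^{-1/2})$.

If both counts equal $p/2$, every pair lies on a row loop of two pairs and on a column loop of two pairs. So, whenever two letters are paired, their row neighbors are paired and their column neighbors are paired. Going around the trace, a word that contains a $G$ letter has no $\phi$ letter, and is matched entirely with one other word of the same length. Two words of length $2r$ can be matched in exactly $r$ ways.

The joint moments of the $\kappa_r(G)$ therefore converge to those of independent centered normal variables of variances $r$. For a word with both kinds of letters, no pairing with its complex conjugate attains both loop counts. Its second moment is therefore $O(a^{-1/2})$. $\square$

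## Appendix D: Traces of random unitaries

We prove Lemma 5. Let $Y=|\mathrm{Tr}\,U|^2$. By [22], $\mathbb EY^j$ is the number of permutations of $j$ elements with no increasing subsequence longer than $d$. So $\mathbb EY^j\le j!$, with equality for $j\le d$. For $j\le3d$ and large $d$, a union bound gives
$$\mathbb EY^j\ge j!\Big(1-\frac{2^j}{(d+1)!}\Big)\ge\frac{j!}2.$$

(i) A contraction $V$ is a convex combination of unitaries. By convexity, $\mathbb E|\mathrm{Tr}V^\dagger U|^{2j}\le j!$ for all $j$. Thus $\mathbb E\exp(\lambda|\mathrm{Tr}V^\dagger U|^2)\le1/(1-\lambda)$ for $0\le\lambda<1$. Markov's inequality with $\lambda=1-1/y$ proves (i).

(ii) Put $y'=(1+2\epsilon)y$, $i=\lceil y\rceil$, $j=\lceil(1+\epsilon)y\rceil$ and $j'=\lfloor y'\rfloor$. Using the moments of orders $i$ and $j'$,
$$\mathbb E[Y^j;\,Y<y]\le j!\prod_{l=i+1}^{j}\frac yl,\qquad \mathbb E[Y^j;\,Y>y']\le j!\prod_{l=j+1}^{j'}\frac l{y'}.$$
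Both products are at most $1/8$ when $y\ge y_0(\epsilon)$. It follows that
$$\Pr[Y\ge y]\ge\frac{j!}{4(y')^j}\ge\frac14e^{-j}\Big(\frac j{y'}\Big)^j\ge\frac14e^{-y'}.\qquad\square$$
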